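\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}
\title{Shortest dual vectors and the Fisher Information\\ of a grid cells model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In B\'etermin's model of grid cells, the accuracy of a lattice code is a Fisher Information built from translated theta functions. We revisit his two theorems on this functional, for radial firing distributions that are not concentrated at the origin. The first concerns the non-maximality of the triangular and body-centred-cubic lattices for wide tuning curves. We prove it in about one page and in a stronger form, using Poisson summation and the densest lattice packings of Lagrange and Gauss. The second states, for compactly supported distributions, that a lattice is critical on an interval of scales exactly when all its layers are strongly eutactic. We prove this in dimensions 2 and 3, and we show that it is false in dimension 32. In arbitrary dimension, we prove that the condition on the layers is necessary for all but a discrete set of dilations of the distribution.
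\end{abstract}

\tableofcontents

\section{Introduction and setting}

\subsection{Presentation of the problem}

A grid cell is a neuron whose activity, as a function of the position of the animal, peaks near the sites of a lattice \cite{Hafting}. Following Mathis, Stemmler and Herz \cite{Mathis}, B\'etermin \cite{B} proposed to compare lattices by the Fisher Information that a population of such cells carries about the position.

\medskip

Throughout, $d\geq 2$, $\mathcal L_d(1)$ is the set of lattices of co-volume $1$ in $\R^d$, and $L^*$ is the dual of $L$. The triangular, face-centred-cubic and body-centred-cubic lattices of co-volume $1$ are written $\mathsf A_2$, $\mathsf D_3$ and $\mathsf D_3^*$. For $\alpha>0$, the functional of \cite{B} is
\begin{equation}\label{eq:F}
\F^\alpha_\mu(L):=\int_{\R^d}\left|\nabla_y\sqrt{\theta_{L+y}(\alpha)}\right|^2d\mu(y),
\qquad
\theta_{L+y}(\alpha):=\sum_{p\in L}e^{-\pi\alpha|p+y|^2}.
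\end{equation}
We take the firing distribution $\mu$ in the set $\mathcal R_d$ of finite, positive, radially symmetric measures with $\mu(\R^d\setminus\{0\})>0$. The last condition only removes the multiples of $\delta_0$, for which $\F^\alpha_\mu\equiv0$. If $\mu_\lambda$ is the image of $\mu$ under $y\mapsto\lambda y$, a change of variables gives
\begin{equation}\label{eq:scale}
\F^\alpha_{\mu_\lambda}(\lambda L)=\lambda^{-2}\F^{\lambda^2\alpha}_\mu(L).
\end{equation}
(The definition printed in \cite[Eq.~(1.2)]{B} has $1/\lambda$ in place of $\lambda$. Ours is the one for which the scaling formula of \cite{B} holds. Theorem \ref{thm:small} covers both.)

\subsection{Some known results and methods}

The closest work is \cite{B}, which states a non-maximality theorem \cite[Thm.~1.2]{B} and a characterization of the lattices that stay critical when the scale varies \cite[Thm.~1.4]{B}. We know of no later proof of either. Both arguments in \cite{B} write the integrand as $\theta_{L+y}(\alpha)$ times the squared mean of a discrete Gaussian, up to a factor depending on $\alpha$, and treat this squared mean as a constant when $\alpha\to0$. The first theorem is then deduced from results on averaged theta functions \cite{BK,BSoft}, which build on Montgomery's theorem \cite{Mont}. The second is deduced from results on the Epstein zeta function \cite{DR,Gruber}.

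\medskip

However, the mean in question is $-(2\pi\alpha)^{-1}\nabla_y\log\theta_{L+y}(\alpha)$. By \eqref{eq:expand} below, it tends to zero exponentially, at a rate that depends on $L$. It therefore cannot be treated as a constant. Our proof of the first theorem consists in comparing these rates, and no result of \cite{B,BK,BSoft,Mont} is used.

\medskip

Several of our tools are standard. The control of a wide Gaussian lattice sum by the shortest dual vectors appears for instance in \cite{SS,BP}. Analytic continuation in the scale is already used in \cite{B}. The link between critical lattices, eutaxy and irreducible automorphism groups is classical, see \cite{DR,Gruber,CL}. We also mention the recent work of Cho and Jang \cite{CJ}, where the shortest vectors of $L$ itself govern a different Fisher-type quantity on flat tori, in the opposite regime of narrow Gaussians.

\subsection{Asymptotic results}

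\begin{thm}[\textbf{Non-maximality}]\label{thm:small}
\leavevmode
\begin{enumerate}
\item Let $L_0=\mathsf A_2$ if $d=2$ and $L_0=\mathsf D_3^*$ if $d=3$. For every $L\in\mathcal L_d(1)$ not isometric to $L_0$, there is $\alpha_0>0$, depending only on $L$, such that
$$
\F^\alpha_\mu(L)>\F^\alpha_\mu(L_0)\qquad\text{for all }\alpha\in(0,\alpha_0)\text{ and all }\mu\in\mathcal R_d.
$$
\item For all $d\geq2$, $\alpha>0$ and $\mu\in\mathcal R_d$, the functional $\F^\alpha_\mu$ is unbounded on $\mathcal L_d(1)$. In particular, it has no maximizer.
\end{enumerate}
\end{thm}

This contains all of \cite[Thm.~1.2]{B}, where the isometric copies of $L_0$ must of course be excluded too. The inequality is stated there for $\mu_\lambda$ with $\lambda$ small or for completely monotone densities, and in dimension $3$ only near $\mathsf D_3^*$. The absence of a maximizer is stated there for small $\alpha$ and $\lambda$. Since point 2 holds for every $\alpha$, it also disproves the global maximality conjectured in \cite[Conj.~1.5]{B}.

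\subsection{Volume-stationary lattices}

A lattice $L$ is critical in $\mathcal L_d(1)$ if $\varepsilon\mapsto\F^\alpha_\mu(e^{\varepsilon H}L)$ has zero derivative at $0$ for every symmetric traceless matrix $H$. By \eqref{eq:scale}, varying the scale is the same as varying $\alpha$, so the notions of \cite{B} can be phrased as follows.

\begin{defi}[\textbf{Volume-stationarity and strong eutaxy}]
A lattice $L\in\mathcal L_d(1)$ is volume-stationary for $\mu$ if it is critical for $\F^\alpha_\mu$ for all $\alpha$ in a nonempty open interval. A layer of $L$ is a nonempty set $\mathfrak m=\{p\in L:|p|=r\}$ with $r>0$. It is strongly eutactic if $\sum_{p\in\mathfrak m}pp^T$ is a scalar matrix.
\end{defi}

In the dimensions relevant to grid cells, \cite[Thm.~1.4]{B} holds.

\begin{thm}[\textbf{Dimensions 2 and 3}]\label{thm:stat}
Let $d\in\{2,3\}$, let $\mu\in\mathcal R_d$ have compact support, and let $L\in\mathcal L_d(1)$. The following are equivalent:
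\begin{enumerate}
\item[(a)] $L$ is volume-stationary for $\mu$;
\item[(b)] $L$ is critical for $\F^\alpha_\mu$ for every $\alpha>0$;
\item[(c)] every layer of $L$ is strongly eutactic;
\item[(d)] $L$ is isometric to one of $\mathsf A_2$, $\Z^2$, $\Z^3$, $\mathsf D_3$, $\mathsf D_3^*$.
\end{enumerate}
\end{thm}

In \cite{B}, the equivalence of (a) and (c) is asserted in every dimension. In that generality it is false, by point 2 of the next result.

\begin{thm}[\textbf{Higher dimensions}]\label{thm:high}
Let $d\geq2$ and let $\mu\in\mathcal R_d$ have compact support. There is a set $Z\subset(0,\infty)$, with finitely many points in each bounded interval, such that for every $\lambda\in(0,\infty)\setminus Z$:
\begin{enumerate}
\item if $L\in\mathcal L_d(1)$ is volume-stationary for $\mu_\lambda$, then every layer of $L$ is strongly eutactic;
\item if $d=32$, the lattice $\mathsf E_8\oplus\mathsf E_8\oplus\mathsf D_{16}^+$ is not volume-stationary for $\mu_\lambda$, although all its layers are strongly eutactic.
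\end{enumerate}
\end{thm}

\subsection{Conclusion and open problems}

The non-maximality theorem thus reduces to a classical packing problem for the dual lattice. Volume-stationarity is more delicate, because $\F^\alpha_\mu$ depends on the angles between lattice vectors as well as on their lengths. Our proof of Theorem \ref{thm:stat} is longer than the argument in \cite{B}, which overlooks this dependence. We do not know whether the exceptional set $Z$ can be removed from Theorem \ref{thm:high}.1 when $d\geq4$, nor the least dimension in which (c) fails to imply (a).

\medskip

\textbf{Plan of the paper.} Section \ref{sec:dual} contains the whole proof of Theorem \ref{thm:small}. Theorems \ref{thm:stat} and \ref{thm:high} are proved in Sections \ref{sec:stat} and \ref{sec:high}.

\section{Dual formula and proof of Theorem \ref{thm:small}}\label{sec:dual}

Set $M=2\pi L^*$ and $t=1/(4\pi\alpha)$. Poisson summation gives $\theta_{L+y}(\alpha)=\alpha^{-d/2}u(y)$, and hence $\F^\alpha_\mu(L)=\frac14\alpha^{-d/2}G_t(M)$, where
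\begin{equation}\label{eq:dual}
u(y):=\sum_{q\in M}e^{-t|q|^2}\cos(q\cdot y),\qquad G_t(M):=\int\frac{|\nabla u|^2}{u}\,d\mu.
\end{equation}
Let $S$ be the set of shortest nonzero vectors of $M$ and $m$ their squared length. We put
$$
g(y):=\sum_{q\in S}q\sin(q\cdot y)=-i\sum_{q\in S}q\,e^{iq\cdot y},\qquad \omega(y):=\min(|y|,1).
$$

\begin{prop}[\textbf{The first layer does not cancel}]\label{prop:g}
There is $c>0$, depending only on $M$, such that $\int|g|^2d\mu\geq c\int\omega^2d\mu$ for all $\mu\in\mathcal R_d$.
\end{prop}

\begin{proof}
It suffices to show that the mean $\Phi(r)$ of $|g|^2$ on the sphere $|y|=r$ is at least $c\min(r^2,1)$. As $r\to0$, $\Phi(r)/r^2$ has a positive limit, because the differential of $g$ at $0$ is $\sum_{q\in S}qq^T\neq0$. As $r\to\infty$, we have $\Phi(r)\to m\,\#S$, because
\begin{equation}\label{eq:g2}
|g(y)|^2=\sum_{q,q'\in S}(q\cdot q')\,e^{i(q-q')\cdot y}
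\end{equation}
and the spherical means of a nonconstant plane wave tend to $0$.

By continuity, it remains to exclude $\Phi(r)=0$ for $r>0$. Take $q_0\in S$, $e=q_0/|q_0|$ and a unit vector $e'\perp e$. If $g(re'\cos\varphi+re\sin\varphi)$ vanishes for all real $\varphi$, it vanishes for all complex $\varphi$. But at $\varphi=-i\tau$, the term $q\,e^{iq\cdot y}$ has norm $\sqrt m\,\exp(r(q\cdot e)\sinh\tau)$. As $\tau\to+\infty$, the term $q=q_0$ dominates the sum of the others, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
1. Since $|\sin(q\cdot y)|\leq(1+|q|)\,\omega(y)$, we have $|g|\leq C\omega$ and, as $t\to\infty$,
\begin{equation}\label{eq:expand}
u=1+o(1),\qquad -e^{mt}\nabla u=g+o(1)\,\omega,
\end{equation}
uniformly in $y$. Thus $e^{2mt}|\nabla u|^2/u=|g|^2+o(1)\,\omega^2$. By Proposition \ref{prop:g}, there are $c_1,c_2,t_0>0$, depending only on $M$, such that
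$$
c_1e^{-2mt}\leq\frac{G_t(M)}{\int\omega^2d\mu}\leq c_2e^{-2mt}\qquad\text{for all }t\geq t_0\text{ and }\mu\in\mathcal R_d.
$$
By the theorems of Lagrange and Gauss (see \cite{CS}), the length of a shortest nonzero vector is maximized in $\mathcal L_2(1)$ only by $\mathsf A_2$, and in $\mathcal L_3(1)$ only by $\mathsf D_3$, up to isometry. In both cases this maximizer is isometric to $L_0^*$. So $m$ is strictly smaller for $L$ than for $L_0$, and the inequality follows for all large $t$, uniformly in $\mu$.

\medskip

2. Take $L=\varepsilon\Z^{d-1}\oplus\varepsilon^{1-d}\Z$ and write $y=(w,z)\in\R^{d-1}\times\R$. Then $\theta_{L+y}(\alpha)=a_\varepsilon(w)b_\varepsilon(z)$ is the product of the theta functions of the two summands. As $\varepsilon\to0$, we have $a_\varepsilon(w)\to\infty$, while $b_\varepsilon$ and $b_\varepsilon'$ converge to $e^{-\pi\alpha z^2}$ and its derivative. The integrand of \eqref{eq:F} is at least $a_\varepsilon(b_\varepsilon')^2/(4b_\varepsilon)$, so it tends to infinity on $\{z\neq0\}$. This set has positive $\mu$-measure, and Fatou's lemma concludes the proof.
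\end{proof}

\section{Dimensions 2 and 3 - Proof of Theorem \ref{thm:stat}}\label{sec:stat}

\subsection{The first variation}

In this subsection $d\geq2$ is arbitrary. Let $\mu\in\mathcal R_d$ have compact support, and define $k$ by $k(|q|^2)=\int e^{iq\cdot y}d\mu(y)$. The derivative of $\int|\nabla u|^2/u\,d\mu$ when $u$ varies in the direction $f$ is
\begin{equation}\label{eq:D}
D[f]:=\int\left(2\zeta\cdot\nabla f-f|\zeta|^2\right)d\mu,\qquad \zeta:=\frac{\nabla u}{u}.
\end{equation}
Given a symmetric traceless matrix $H$, we set
$$
v:=\sum_{q\in M}(q\cdot Hq)\,e^{-t|q|^2}\cos(q\cdot y)=-\Tr(H\nabla^2u),\qquad J:=D[v],\qquad K:=D\left[\tfrac12Hy\cdot\nabla u\right].
$$
By \eqref{eq:dual}, the derivative of $G_t(e^{\varepsilon H/2}M)$ at $\varepsilon=0$ is $K-tJ$.

For large $t$, we expand $1/u$ in powers of $u-1$. This gives absolutely convergent series $J=\sum_NJ_Ne^{-Nt}$ and $K=\sum_NK_Ne^{-Nt}$, with finitely many exponents $N$ below any bound and with coefficients independent of $t$. Explicitly,
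\begin{equation}\label{eq:JN}
J_N=\sum_{n\geq2}(-1)^{n-1}\sum_{\substack{q_1,\dots,q_n\in M\setminus\{0\}\\ |q_1|^2+\dots+|q_n|^2=N}}(q_1\cdot q_2)\Big(\sum_{i=1}^nq_i\cdot Hq_i\Big)\,k\big(|q_1+\dots+q_n|^2\big).
\end{equation}
For $N<3m$ only pairs occur, and the substitution $(q_1,q_2)=(q,-q')$ gives
\begin{equation}\label{eq:pairs}
J_N=\sum_{|q|^2+|q'|^2=N}(q\cdot q')\,(q\cdot Hq+q'\cdot Hq')\,k(|q-q'|^2).
\end{equation}
Recall that $M$ is \emph{weakly eutactic} if the identity matrix is a real linear combination of the matrices $qq^T$, $q\in S$.

\begin{prop}[\textbf{Necessary conditions}]\label{prop:nec}
If $L$ is volume-stationary for $\mu$, then $J$, $K$ and all the $J_N$ vanish, for every $t>0$ and every $H$. Moreover, $M$ is weakly eutactic.
\end{prop}

\begin{proof}
Since $u>0$ and $\mu$ has compact support, $J$ and $K$ are real-analytic in $t>0$. So $K-tJ$ vanishes identically. If $N$ were the least exponent with $(J_N,K_N)\neq(0,0)$, multiplying by $e^{Nt}$ would give $K_N-tJ_N\to0$ as $t\to\infty$, which is impossible. This proves the first claim. By \eqref{eq:pairs},
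\begin{equation}\label{eq:beta}
J_{2m}=2\sum_{q\in S}\beta_q\,q\cdot Hq,\qquad \beta_q:=\sum_{q'\in S}(q\cdot q')\,k(|q-q'|^2).
\end{equation}
Hence $\sum_{q\in S}\beta_q\,qq^T$ is scalar. By \eqref{eq:g2} its trace is $m\int|g|^2d\mu$, which is positive by Proposition \ref{prop:g}.
\end{proof}

Replacing $(M,t,\mu)$ by $(cM,t/c^2,\mu_{1/c})$ multiplies $J$ by $c^4$. When testing the condition $J=0$, we may therefore rescale $M$, provided that we dilate $\mu$ accordingly.

\subsection{Two exceptional lattices}

We use the following classical facts \cite{BM}, see also \cite[Ch.~9]{Martinet}. Up to similarity, there are finitely many weakly eutactic lattices in each dimension. For $d=2$ they are $\Z^2$ and $\mathsf A_2$. For $d=3$ they are $\Z^3$, $\mathsf D_3$, $\mathsf D_3^*$ and
$$
M_1:=\left\{\tfrac12\big(\sqrt3\,n_1,\sqrt3\,n_2,n_3\big):n\in\Z^3,\ n_1+n_2+n_3\text{ even}\right\},\qquad M_2:=\mathsf T\oplus\Z,
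$$
where $\mathsf T$ is the triangular lattice of side length $1$.

\begin{prop}[\textbf{Exclusion of $M_1$ and $M_2$}]\label{prop:exc}
Let $\mu\in\mathcal R_3$ have compact support, let $H=\diag(1,1,-2)$ and let $M\in\{M_1,M_2\}$. Then $J$ does not vanish identically.
\end{prop}

\begin{proof}
Suppose that $J\equiv0$.

\medskip

\emph{The lattice $M_1$.} Its first layer has $m=1$. It consists of the two vectors $\pm(0,0,1)$, for which
$$
q\cdot Hq=-2,\qquad \beta_q=k(0)-k(4)+2\big(k(1)-k(3)\big),
$$
and of the eight vectors $\frac12(\pm\sqrt3,0,\pm1)$, $\frac12(0,\pm\sqrt3,\pm1)$, for which
$$
q\cdot Hq=\tfrac14,\qquad \beta_q=k(0)-k(4)+k(1)-k(3)+\tfrac12\big(k(\tfrac32)-k(\tfrac52)\big).
$$
The second layer consists of the four vectors $q'=\frac12(\pm\sqrt3,\pm\sqrt3,0)$, with $|q'|^2=q'\cdot Hq'=\frac32$. They are orthogonal to $(0,0,1)$ and have inner products $\pm\frac34$ with the other eight shortest vectors. So \eqref{eq:pairs} gives $J_{5/2}=42\,(k(1)-k(4))$, whence $k(4)=k(1)$. By \eqref{eq:beta}, the equation $J_2=0$ now reads
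$$
k(0)+2k(1)-3k(3)-\tfrac12k(\tfrac32)+\tfrac12k(\tfrac52)=0.
$$
In dimension $3$ we have $k(s)=\int\sigma_s\,d\mu$, where $\sigma_s=\sigma(\sqrt s\,|y|)$ and $\sigma(r)=\sin(r)/r$. Hence $\int\psi\,d\mu=0$ for
$$
\psi:=(1-\sigma_3)+2(\sigma_1-\sigma_3)-\tfrac12(\sigma_{3/2}-\sigma_{5/2}).
$$
As $\psi(0)=0$, we reach a contradiction by showing that $\psi>0$ for $y\neq0$.

The positive critical points of $\sigma$ are the roots $r_1=4.493\ldots$, $r_2=7.725\ldots$, etc.\ of $\tan r=r$, and $\sigma(r_j)=(-1)^j(1+r_j^2)^{-1/2}$. So $\sigma$ decreases on $[0,r_1]$, $\sigma>-0.218$ everywhere, and $\sigma<0.129$ on $[\pi,\infty)$. If $0<\sqrt3\,|y|\leq r_1$, then $1>\sigma_1>\sigma_{3/2}>\sigma_{5/2}>\sigma_3$, which gives $\psi>0$. If $\sqrt3\,|y|>r_1$, then $\sqrt{3/2}\,|y|>r_1/\sqrt2>\pi$, and
$$
\psi>1-\tfrac52\cdot0.218-\tfrac72\cdot0.129=0.0035.
$$

\medskip

\emph{The lattice $M_2$.} We continue $J$ to negative values of $x=e^{-t}$, until $u$ acquires a zero. For $y=(w,z)\in\R^2\times\R$ and $|x|<1$, we have $u=U(w)V(z)$ with
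$$
U(w)=\sum_{a\in\mathsf T}x^{|a|^2}\cos(a\cdot w),\qquad V(z)=\sum_{n\in\Z}x^{n^2}\cos(nz).
$$
All the exponents are integers. Both factors are positive for $0\leq x<1$. The factor $V$ is also positive for $-1<x<0$, since changing the sign of $x$ shifts $z$ by $\pi$.

Let $x=-\xi$ with $0<\xi\leq\frac14$. As $|a|^2$ is even exactly when $a\in2\mathsf T$,
$$
U(w)=\sum_{a\in\mathsf T}\left(2\xi^{4|a|^2}\cos(2a\cdot w)-\xi^{|a|^2}\cos(a\cdot w)\right).
$$
Using $1-\cos2\varphi\leq4(1-\cos\varphi)$, we deduce
$$
U(0)\leq1-6(\xi-2\xi^4),\qquad U(w)-U(0)\geq\frac\xi2\sum_{|a|=1}\big(1-\cos(a\cdot w)\big).
$$
By the first bound, $\xi\mapsto U(0)$ has a first zero $\xi_0\in(0,\frac14)$. By the second, $u>0$ for all $x\in(-\xi_0,1)$. So $J=D[v]$ is real-analytic in $x$ on this interval, and vanishes on it.

The second bound also shows that, at $x=-\xi_0$, the function $U$ vanishes exactly on its period lattice $2\pi\mathsf T^*$, with positive definite Hessian. At the zeros of $u$ we thus have $v=-V\Delta U<0$. By compactness there is $c>0$ such that, for $x$ slightly larger than $-\xi_0$, each point of the support of $\mu$ satisfies $u\geq c$ or $v\leq-c$. In the first case $\zeta$ is bounded. In both cases, therefore,
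$$
2\zeta\cdot\nabla v-v|\zeta|^2\geq\tfrac c2|\zeta|^2-C,
$$
with $C$ independent of $x$ and $y$. Since $J=0$, Fatou's lemma gives $\int_{\{u>0\}}|\zeta|^2d\mu<\infty$ at $x=-\xi_0$. But for this value of $x$ we have $|\zeta|\geq|\nabla U|/U\geq c'/|w|$ for small $w\neq0$, with $c'>0$. On every sphere $|y|=r>0$, the function $|w|^{-2}$ fails to be integrable near the poles. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Assume (d). The automorphism group of $L$ is then irreducible on $\R^d$, so every symmetric matrix commuting with it is scalar. Applied to $\sum_{p\in\mathfrak m}pp^T$, this gives (c). Since $\F^\alpha_\mu$ is invariant under orthogonal maps, it also applies to the gradient of $H\mapsto\F^\alpha_\mu(e^HL)$ at $0$. This gradient is traceless, hence zero, which gives (b). Clearly (b) implies (a).

Assume (a). By Propositions \ref{prop:nec} and \ref{prop:exc}, $L^*$ is weakly eutactic and is similar to neither $M_1$ nor $M_2$. So $L^*$ is in the list (d), which is closed under duality up to isometry.

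Assume (c). Then $L$ is weakly eutactic. On the first layers of $M_1$ and $M_2$, the matrix $\sum qq^T$ equals $\diag(3,3,4)$ and $\diag(3,3,2)$. These are not scalar, so (d) holds.
\end{proof}

\section{Higher dimensions - Proof of Theorem \ref{thm:high}}\label{sec:high}

For each point we find finitely many nonzero real-analytic functions of $\lambda\in\R$, one of which must vanish if the assertion fails at $\lambda$. We take for $Z$ the set of their positive zeros.

\begin{proof}[Proof of point 1]
By Proposition \ref{prop:nec} and the finiteness result of \cite{BM}, all volume-stationary lattices belong, up to isometry, to a finite list that does not depend on the measure. Let $L$ be a member of this list with a layer that is not strongly eutactic. The Hessian of $y\mapsto\theta_{L+y}(\alpha)$ at $0$ is
$$
\sum_{p\in L}\left(4\pi^2\alpha^2pp^T-2\pi\alpha I\right)e^{-\pi\alpha|p|^2}.
$$
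For large $\alpha$ its traceless part is dominated by the first such layer, and so is nonzero. Fix such an $\alpha$. Then $P:=-\nabla^2u(0)$ is not scalar, and it is positive definite by \eqref{eq:dual}. So $P^2$ is not scalar, and we can fix a symmetric traceless $H$ with $\Tr(HP^2)\neq0$.

The quantity $K$, computed for $\mu_\lambda$, is real-analytic in $\lambda\in\R$. Inserting $\nabla u=-Py+O(|y|^3)$ in \eqref{eq:D} gives
$$
K=\frac{2\lambda^2\Tr(HP^2)}{d\,u(0)}\int|y|^2d\mu+O(\lambda^4).
$$
Thus $K$ is a nonzero function of $\lambda$. By Proposition \ref{prop:nec}, it vanishes whenever $L$ is volume-stationary for $\mu_\lambda$.
\end{proof}

\begin{proof}[Proof of point 2]
Let $L_1=\mathsf E_8\oplus\mathsf E_8$ and $L_2=\mathsf D_{16}^+$ be the two even unimodular lattices of rank $16$, known from Milnor's isospectral tori \cite{Milnor}, and let $L=L_1\oplus L_2$. Write $r_j(X)$ for the number of ordered tuples in $L_j$ with Gram matrix $X$. We use the theorem of Igusa and Kneser \cite{Igusa,Kneser}:
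\begin{equation}\label{eq:IK}
r_1(X)=r_2(X)\qquad\text{for every matrix $X$ of size at most }3.
\end{equation}

Each $L_j$ has an irreducible automorphism group. So on any layer of $L$, the matrix $\sum pp^T$ has the form $\diag(c_1I_{16},c_2I_{16})$. By \eqref{eq:IK} in size $1$, the two blocks have the same trace. Hence all layers are strongly eutactic.

As $L=L^*$, we may normalize $M=L$, which only dilates $\mu$ by a fixed factor. We compute $J_8$ for $H=\diag(I_{16},-I_{16})$. In \eqref{eq:JN}, write $q_i=(a_i,b_i)$, and let $X$ and $Y$ be the Gram matrices of $(a_i)$ and $(b_i)$. The summand depends only on $(X,Y)$, occurs $r_1(X)r_2(Y)$ times, and changes sign when $X$ and $Y$ are exchanged. By \eqref{eq:IK}, the terms with at most three nonzero $a_i$ and at most three nonzero $b_i$ cancel. Nonzero vectors have squared length at least $2$, so the remaining tuples consist of four vectors of squared length $2$ in a single $L_j$. Therefore
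$$
J_8=-8\sum_X\big(r_1(X)-r_2(X)\big)\,X_{12}\,k\Big(\sum_{i,j}X_{ij}\Big),
$$
where $X$ runs over the integral $4\times4$ Gram matrices with diagonal entries $2$.

If an off-diagonal entry equals $2$, two of the vectors coincide and $r_1(X)=r_2(X)$. Otherwise $\sum_{i,j}X_{ij}\leq20$, with equality only for the matrix $X_0$ whose off-diagonal entries are all $1$. In $\mathsf E_8$, four roots with mutual inner products $1$ can be chosen successively in $240$, $56$, $27$ and $16$ ways. In $L_2$ the roots are the vectors $\pm e_i\pm e_j$, and four roots with mutual inner products $1$ share a signed coordinate vector. Thus
$$
r_1(X_0)=2\cdot240\cdot56\cdot27\cdot16\neq32\cdot30\cdot28\cdot26\cdot24=r_2(X_0).
$$
It follows that $J_8=\sum_{s=0}^{20}\gamma_sk(s)$, with $\gamma_s$ independent of the measure and $\gamma_{20}\neq0$. For the measure $\mu_\lambda$, this is the entire function
$$
J_8=\sum_{j\geq0}\frac{(-\lambda^2)^j}{(2j)!}\Big(\int y_1^{2j}d\mu\Big)\sum_{s=0}^{20}\gamma_ss^j,
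$$
whose coefficients are nonzero for large $j$. By Proposition \ref{prop:nec}, $L$ can be volume-stationary for $\mu_\lambda$ only at its zeros.
\end{proof}

\end{document}
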